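\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\HH{\mathbb{H}}\def\F{\mathbb{F}}\def\E{\mathbb{E}}
\def\g{\mathfrak{g}}\def\h{\mathfrak{h}}\def\m{\mathfrak{m}}\def\n{\mathfrak{n}}
\def\fsl{\mathfrak{sl}}\def\fso{\mathfrak{so}}\def\fsu{\mathfrak{su}}\def\fsp{\mathfrak{sp}}

\title{The Depth of a Symmetric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Principal components analysis reduces Euclidean space to a point through a nested sequence of affine subspaces. Three properties of such sequences are usually taken for granted:
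\begin{enumerate}
\item each subspace is maximal in the one before, so that no intermediate model is skipped;
\item all the sequences have the same length; and
\item that length is the dimension of the space.
\end{enumerate}
Marsland, McLachlan and Curry \cite{MMC} carry the method over to Riemannian symmetric spaces by fitting totally geodesic submanifolds, and the sequence becomes a rooted tree. One can still insist on (1), but (2) and (3) fail. Continued down to a point, their tree for $S^2\times S^2$ has branches of lengths 3 and 4. The data decide where each submanifold sits, while the geometry alone decides which kinds of submanifold can follow one another. So it makes sense to ask: \emph{how short can a branch be?} We call this number the depth of the space.

We determine the depth of every irreducible symmetric space up to an absolute constant factor. It is bounded except on Grassmannians, where it depends delicately on the shape. The Grassmannian $G(k,2k+1)$ has depth 3 for all $k\ge4$, whereas the depth of $G(k,3k)$ has order $\sqrt{\log k}$.

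The question does not appear to have been studied. Totally geodesic submanifolds were classified in rank one by Wolf \cite{Wolf} and in rank two by Chen, Nagano and Klein (see \cite{Klein}). The maximal ones in exceptional spaces are listed in \cite{KRV}, and the least codimension is known in all irreducible spaces \cite{BO}. Our proofs do not use these classifications. The closest work concerns chains of connected subgroups, from which we borrow the word depth. Burness, Liebeck and Shalev proved that simple complex algebraic groups have depth at most 6 \cite{BLS1} and compact simple groups at most 5 \cite{BLS2}. Sercombe \cite{Ser} obtained the bound 9 for all simple real algebraic groups, including the isometry groups of the spaces considered here. No such bound holds for the spaces themselves, even when the rank is proportional to that of the group.

Section \ref{sec:sym} reduces the problem to algebra. Section \ref{sec:char} states a character estimate, whose proof is in the appendix. In Section \ref{sec:grass} we obtain lower bounds by following the trace of the geodesic symmetry along a chain. Section \ref{sec:prod} constructs matching chains, which pass through products of Grassmannians.

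We now state the results. Totally geodesic submanifolds are complete and connected, and may be immersed.

\begin{definition}
A chain $M=M_0\supset M_1\supset\dots\supset M_L$ of totally geodesic submanifolds is \emph{unrefinable} if each $M_{i+1}$ is maximal among the proper totally geodesic submanifolds of $M_i$. The \emph{depth} of $M$ is the least length $L$ of an unrefinable chain ending in a point.
\end{definition}

Let $G_\F(k,n)$ be the Grassmannian of $k$-planes in $\F^n$, where $\F=\R$, $\C$ or $\HH$ and $1\le k\le n/2$. Put
\[
u=\frac nk,\qquad \rho=1-\frac{2k}n,\qquad w=\log\frac1\rho,\qquad \Phi=\frac{\log n}{w}.
\]
Thus $n-2k=n^{1-1/\Phi}$; when $n=2k$ we take $w=\infty$ and $\Phi=0$. Since $u=2/(1-e^{-w})$,
\begin{equation}\label{eq:uw}
2/w\le u\le 2+2/w.
\end{equation}
Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most 1. The letter $C$ denotes a positive absolute constant that may change from line to line. Constants implied by $O$ and $\asymp$ are also absolute.

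\begin{theorem}\label{thm:main}
For all $\F$ and all $1\le k\le n/2$,
\[
\dep G_\F(k,n)\asymp \frac nk+\sqrt\Phi+\min(\Phi,\log^*n).
\]
Every irreducible symmetric space that is not locally a Grassmannian or the noncompact dual of one has depth at most $C$.
\end{theorem}

When $k\log k=o(n)$ we also obtain the leading constant. We do not determine it in the other ranges.

\begin{theorem}\label{thm:small}
$n/k-C\le\dep G_\F(k,n)\le n/k+C\log 2k$.
\end{theorem}

Since $w\asymp k/n$ for $k\le n/3$, and $u\le 2+3\Phi$ by \eqref{eq:uw}, Theorem \ref{thm:main} gives the following.

\begin{corollary}
For $k\le n/3$ the depth of $G_\F(k,n)$ has order $n/k+\sqrt{(n/k)\log n}$. A family of Grassmannians has bounded depth if and only if there is an $\varepsilon>0$ such that $n-2k\le n^{1-\varepsilon}$ throughout the family.
\end{corollary}

\section{Symmetric spaces}\label{sec:sym}

Let $\g=\h+\m$ be the canonical decomposition of a symmetric space, with involution $\sigma$. The totally geodesic submanifolds through the origin correspond, with their inclusions, to the Lie triple systems $\n\subset\m$ \cite[Ch.~XI]{KN}. Depth is therefore an invariant of the Lie triple system $\m$, unchanged by coverings and by duality. We work with the noncompact form, so that $\sigma$ is a Cartan involution. By the depth of a noncompact simple algebra we mean that of its $\m$.

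A Lie triple system $\n\subset\m$ generates the $\sigma$-stable reductive algebra $\g(\n)=[\n,\n]+\n$. This is the direct sum of a centre contained in $\n$ and $\sigma$-stable noncompact simple ideals, which we call the \emph{simple factors} of $\n$. The system $\n$ splits accordingly.

For $G_\F(k,n)$, the system $\m=\m_\F(k,n)$ consists of the Hermitian matrices over $\F$ that anticommute with $S=\mathrm{diag}(-I_k,I_{n-k})$. It generates $\fso(k,n-k)$, $\fsu(k,n-k)$ or $\fsp(k,n-k)$, which we call \emph{Grassmannian algebras}. The standard complex module $W$ has dimension $m=n$, $n$ or $2n$ respectively, and the trace of $S$ on $W$ is $\rho m$.

The first lemma is proved as for groups \cite{BLS1}.

\begin{lemma}\label{lem:prod}
Let $\mathfrak a,\mathfrak b,\mathfrak c$ be Lie triple systems. If $\mathfrak a$ is maximal in $\mathfrak b$, then $\mathfrak a\oplus\mathfrak c$ is maximal in $\mathfrak b\oplus\mathfrak c$. If $\mathfrak c\ne0$, then $\dep(\mathfrak b\oplus\mathfrak c)>\dep\mathfrak b$. In particular, a system of depth $L$ has at most $L$ simple factors, each of depth at most $L$.
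\end{lemma}

\begin{proof}
A subsystem containing $\mathfrak c$ is the sum of $\mathfrak c$ and a subsystem of $\mathfrak b$, which gives the first claim. Let $\pi$ be the projection to $\mathfrak b$, and let $\n\subset\n'$ be a step of an unrefinable chain from $0$ to $\mathfrak b\oplus\mathfrak c$. If $\pi\n\subset\mathfrak l\subset\pi\n'$, then $\n'\cap\pi^{-1}\mathfrak l$ equals $\n$ or $\n'$ and projects onto $\mathfrak l$. So the projected chain is unrefinable once repetitions are deleted. At some step $\n'\cap\mathfrak c\not\subset\n$. Maximality then gives $\n'=\n+(\n'\cap\mathfrak c)$, and this step becomes a repetition.
\end{proof}

\begin{lemma}\label{lem:steps}
Let $\n\subset\n'$ be Lie triple systems. A chain between them yields a chain of subalgebras of the same length between $\g(\n)_\C$ and $\g(\n')_\C$. Its length is therefore at most the number of irreducible summands of the $\g(\n)$-module $\g(\n')_\C/\g(\n)_\C$.
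\end{lemma}

\begin{proof}
The map $\mathfrak l\mapsto\g(\mathfrak l)_\C$ preserves strict inclusions, and an intermediate subalgebra is a submodule.
\end{proof}

We also use the following part of Dynkin's classification.

\begin{theorem}[Dynkin \cite{Dyn}]\label{thm:dynkin}
Let $a\ge2$ and $j\ge1$. A subalgebra can lie strictly between the image of $\fsl_a(\C)$ and $\fsl(\Sym^j\C^a)$ only if $a=2$. It is then the orthogonal or symplectic algebra of the invariant form, or $G_2$ with $j=6$.
\end{theorem}

\begin{example}\rm
The sphere $S^n$ has depth $n$. The polysphere $(S^2)^n$ has depth $n+1$: merge the factors diagonally one at a time, and use Lemma \ref{lem:prod} for the lower bound. For $k\ge4$, the irreducible $\fsl_2(\R)$ in $\fso(k,k+1)$ gives a maximal surface in $G_\R(k,2k+1)$. As a geodesic is never maximal in higher rank, this space has depth 3. The same subalgebra supplies short chains of subgroups in \cite{BLS1,BLS2}.
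\end{example}

\section{Characters}\label{sec:char}

\begin{definition}
Let $\g$ be a noncompact simple algebra. A \emph{signed module} is a nontrivial irreducible finite-dimensional complex $\g$-module $V$, together with a linear involution $S$ of $V$ such that $SXS=\sigma(X)$ for $X\in\g$. We put
\[
D=\log\dim V,\qquad F=\log\frac{\dim V}{|\tr S|}\in(0,\infty].
\]
\end{definition}

An inequality $D\le tF$ says that $|\tr S|\le(\dim V)^{1-1/t}$. The standard module of a Grassmannian algebra has $D/F=w^{-1}\log m$. We need to know that other modules do not do much better.

\begin{proposition}\label{prop:char}
There is an absolute constant $C_1\ge2$ such that every signed module of a simple Grassmannian algebra satisfies
\begin{enumerate}
\item[(a)] $1-e^{-F}\ge 2/\max(u,C_1)$;
\item[(b)] $D\le C_1uF+m^3$; and
\item[(c)] $D\le\max(1+w^{-1}\log m,\ C_1u^2)\,F$.
\end{enumerate}
Every signed module of any other noncompact simple algebra satisfies $1-e^{-F}\ge2/C_1$ and $D\le C_1F$.
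\end{proposition}

Kalinov, Vogan and Xu \cite{KVX} give an exact formula for $|\tr S|$. Avni, Glazer and Larsen \cite{AGL} prove bounds of type (b) for unitary groups. The principle behind (c), that the trace in the standard module governs the best exponent, appears for compact classical groups in the recent preprint \cite{Char}, and we do not claim it as new. Our application iterates the estimate, so it needs the additive error in (c), and it also needs outer involutions. The appendix gives a full proof.

\section{Grassmannians}\label{sec:grass}

The following is all that we need to know about maximal submanifolds.

\begin{lemma}\label{lem:max}
Let $n\ge3$ and let $\n$ be maximal in $\m_\F(k,n)$. Then $W$ is a direct sum of at most four $S$-invariant subspaces $W_j$, each of which is
\begin{enumerate}
\item a space on which $S$ has trace zero;
\item a tensor product of signed modules of distinct simple factors of $\n$, with $S$ acting as the product of their involutions; or
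\item a line annihilated by $\n$.
\end{enumerate}
There are at most $m/n$ lines of the third kind.
\end{lemma}

\begin{proof}
Call a subspace invariant if it is preserved by $S$ and $\n$. These matrices are Hermitian, so $\F^n$ is an orthogonal sum of minimal invariant subspaces $E_1,\dots,E_r$. Suppose $r\ge3$. As $S\ne\pm I$, we can number the summands so that $S$ has eigenvalue $-1$ on $E_1$ and eigenvalue $1$ on $E_2$. The elements of $\m$ preserving $E_1\oplus E_2$ form a Lie triple system. It strictly contains $\n$, since it has an element that does not preserve $E_1$. It is not $\m$, since $E_3\ne0$ and $S$ has both eigenvalues on $E_1\oplus E_2$. This contradicts maximality, so $r\le2$ in every such decomposition.

The common kernel of $\n$ is a sum of invariant lines, and $\n\ne0$ because $\dim\m\ge2$. So this kernel has $\F$-dimension at most 1, which gives the last assertion.

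Each $E_i$ contributes at most two minimal invariant complex subspaces to $W$, namely any one of them and its image under the real or quaternionic structure. Let $W_j$ be one of these. If it has a proper irreducible $\g(\n)$-submodule $E$, then $W_j=E\oplus SE$ and the trace is zero. Otherwise the centre of $\g(\n)$ acts by scalars that anticommute with $S$, hence by zero. Then $W_j$ is a trivial line or a tensor product of nontrivial irreducible modules of simple factors. Each of the latter is isomorphic to its twist by $\sigma$, and Schur's lemma factorises $S$.
\end{proof}

\begin{proposition}\label{prop:lower}
If $G_\F(k,n)$ has depth $L$, then
\[
\text{\rm(i)}\ \ u\le L+C_1,\qquad \text{\rm(ii)}\ \ \Phi\le CL^2,\qquad \text{\rm(iii)}\ \ \min(\Phi,\log^*n)\le CL.
\]
\end{proposition}

\begin{proof}
Each part is an induction on the depth. For $n=2$ we have $u=2$ and $w=\infty$, and the estimates of $u$ and $w$ below are trivial. For $n\ge3$ we apply Lemma \ref{lem:max} to the first step $\n$ of a shortest chain. By Lemma \ref{lem:prod}, its simple factors have smaller depth than the Grassmannian.

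(i) By induction and Proposition \ref{prop:char}, on each $W_j$ of the first two kinds $S$ has trace at most $(1-2/(L-1+C_1))\dim W_j$. These summands have total dimension at least $(1-1/n)m$. Hence
\[
\frac{2k}n=1-\rho\ge\Big(1-\frac1n\Big)\frac2{L-1+C_1},
\]
so $u\le L-1+C_1+1/k$.

(ii) Let $T_L\ge1$ be the least number such that $D\le T_LF$ for all signed modules of all simple algebras of depth at most $L$. No simple algebra has depth 1, so $T_1=1$. Consider a Grassmannian of depth at most $L$, and put $T=T_{L-1}$. Both $D$ and $F$ are additive in tensor products, so by concavity
\[
\rho m\le\sum_j(\dim W_j)^{1-1/T}\le4^{1/T}m^{1-1/T}.
\]
Thus $\log m\le Tw+\log4$. With \eqref{eq:uw} and (i), this gives
\begin{equation}\label{eq:step}
\Phi\le w^{-1}\log m\le T_{L-1}+u\le T_{L-1}+L+C_1.
\end{equation}
Proposition \ref{prop:char} now yields $T_L\le\max(T_{L-1}+L+C_1+1,\ C_1(L+C_1)^2)$. Therefore $T_L=O(L^2)$, and \eqref{eq:step} proves (ii).

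(iii) Put $A=C_1(C_1+9)$, $K_1=1$ and $K_{L+1}=\exp(3(AL+1)(LK_L+2))$. For large $L$ we have $K_{L+1}\le\exp\exp K_L$, so $\log^*K_L=O(L)$. We claim that
\begin{equation}\label{eq:tower}
D\le ALF+K_L
\end{equation}
for all signed modules of simple algebras of depth at most $L$. This is vacuous for $L=1$. Assume it for $L$, and consider a Grassmannian of depth at most $L+1$. Each $W_j$ has at most $L$ tensor factors, so the trace of $S$ on it is at most $e^{K_L/A}(\dim W_j)^{1-1/(AL)}$. Summing as before gives $\log m\le ALw+LK_L+2$. According as $w\ge LK_L+2$ or not, we obtain
\begin{equation}\label{eq:either}
\text{either}\quad w^{-1}\log m\le AL+1\ \text{ and }\ u\le3,\qquad\text{or}\quad m^3\le K_{L+1}.
\end{equation}
In the first case Proposition \ref{prop:char}(c) gives \eqref{eq:tower} for $L+1$. In the second case Proposition \ref{prop:char}(b) and (i) give it. For the other simple algebras it holds because $A\ge C_1$. This completes the induction, and \eqref{eq:either} proves (iii).
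\end{proof}

\section{Products of Grassmannians}\label{sec:prod}

\subsection{Programs}

We first treat $\F=\C$. For $0\le\tau<n$, the \emph{form} $[n,\tau]$ is $\C^n$ with a Hermitian involution of trace $\tau$. Its Lie triple system is $\m_\C(k,n)$, where $\tau=n-2k$. We use four operations on forms:
\begin{enumerate}
\item extension, which takes $[n,\tau]$ to $[n+1,\tau+1]$;
\item direct sum, which adds dimensions and traces;
\item tensor product, which multiplies them; and
\item $\Sym^j$ for any $j\ge1$. The form $\Sym^j[n,\tau]$ has dimension $\binom{n+j-1}j$, and its trace is the coefficient of $z^j$ in $(1-z)^{-\tau}(1-z^2)^{-k}$.
\end{enumerate}

\begin{definition}
A \emph{program} is a finite sequence of forms, starting with $[2,0]$, in which each later form is obtained from earlier ones by one operation.
\end{definition}

Earlier forms may be reused. By the usual doubling method, the sum or tensor product of $a$ copies of a form therefore costs at most $2\log_2a$ operations.

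\begin{lemma}\label{lem:program}
The last form of a program of length $\ell$ has depth at most $5\ell$.
\end{lemma}

\begin{proof}
Each operation embeds the direct sum of the systems of its inputs in the system of its output. The quotient module in Lemma \ref{lem:steps} has three summands for an extension or a sum, and one for a tensor product. With Theorem \ref{thm:dynkin}, this shows that each of the four embeddings refines to an unrefinable chain of at most three steps. Lemma \ref{lem:steps} also shows that the diagonal is maximal in the sum of two copies of $\m_\C(k,n)$.

Run the program backwards, keeping a direct sum of systems indexed by distinct lines of the program. Replace the latest of these by its inputs in at most three steps. Then merge repeated lines diagonally in at most two. By Lemma \ref{lem:prod} the other summands do not affect maximality. We end at $[2,0]$, which has depth 2.
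\end{proof}

\begin{example}\rm
The program $[2,0]$, $[3,1]$, $[4,2]$, $[16,4]$, $[256,16]$ reduces a space of dimension $32640$ to a point in eight steps. Up to coverings, they are
\[
G_\C(120,256)\supset G_\C(6,16)^2\supset G_\C(6,16)\supset(\C P^3)^2\supset\C P^3\supset\C P^2\supset\C P^1\supset S^1\supset\{x\}.
\]
\end{example}

The form $[2a,0]=\Sym^{2a-1}[2,0]$ costs one operation. By adding it we can raise the dimension to any larger value of the same parity. It remains to obtain a prescribed trace without using too much dimension.

\subsection{Exact traces}

\begin{lemma}\label{lem:exact}
Let $\tau\ge1$ be an integer, let $N\ge\tau+2$ be real, and put $\omega=\log(N/\tau)$. Some form of trace $\tau$ and dimension at most $N$ has a program of length
\[
O\Big(1+\frac1\omega+\frac{\log\tau}{1+\omega}\Big).
\]
\end{lemma}

\begin{proof}
Let $\omega_0$ be a large absolute constant. Suppose first that $\omega\le\omega_0$. Put $b=\lfloor(N-\tau)/2\rfloor\ge\tau\omega/4$ and $K=\lceil\tau/b\rceil\le1+4/\omega$. Write $\tau=aK+r$ with $1\le a\le b$ and $0\le r<K$. Build $[K+2,K]$ by extensions, add $a$ copies of it, and extend $r$ times. This gives $[\tau+2a,\tau]$ in $O(K+\log\tau)$ operations.

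For $\omega>\omega_0$, put $\psi=(\log\tau)/\omega$. We show by induction on $\tau$ that length $108(1+\psi)$ suffices. If $\psi\le1/2$, then $N\ge3\tau^2$, and we use $\Sym^{2\tau-1}[3,1]=[\tau(2\tau+1),\tau]$.

If $\psi>1/2$, put $q=\lceil4\psi\rceil\le6\psi$, so that $e^{\omega/6}\le\tau^{1/q}\le e^{\omega/4}$. Let $a_j$ be the trace of $\Sym^j[q+2,q]$, with $a_0=1$ and $a_{-1}=0$. The generating function shows that $a_j$ is nondecreasing and that $a_j+a_{j-1}=b_j:=\binom{j+q}q$. Hence
\[
b_j/2\le a_j\le b_j,\qquad a_{j+1}-a_j\le b_{j+1}-b_j=\frac{q\,b_j}{j+1}.
\]
Take the largest $j$ with $a_j\le\tau$. From $(1+j/q)^q\le b_j\le e^q(1+j/q)^q$ we get
\[
1+j/q\le2e^{\omega/4},\qquad 1+(j+1)/q\ge e^{\omega/6-1}.
\]
For large $\omega_0$ the second inequality gives $(j+1)/q\ge2e^{\omega/7}$. So $j\ge1$, and the remainder $\tau'=\tau-a_j$ is at most $\tau e^{-\omega/7}$. The dimension used is at most $b_j(1+j/q)\le4\tau e^{\omega/4}\le N/2$.

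If $\tau'>0$, add the form given by induction for $(\tau',N/2)$. Its parameters satisfy $\omega'\ge8\omega/7-\log2\ge9\omega/8$ and $\psi'\le8\psi/9$. We have used at most $q+3\le12\psi$ further lines, which closes the induction.
\end{proof}

\subsection{Approximate traces}

With $O(L)$ operations, Lemma \ref{lem:exact} reaches a large trace $A$ in dimension $A^{1+1/L}$. If $A$ is prescribed only roughly, the exponent improves to $1+O(L^{-2})$, at an extra cost of $O(\log^*A)$.

\begin{lemma}\label{lem:rough}
There is an absolute $L_0\ge8$ with the following property. For every integer $L\ge L_0$ and real $y\ge L$, a program of length $O(L+\log^*y)$ produces a form $[M,A]$ with
\[
\max(y/2,\ y-L-y/L)\le\log A\le y,\qquad r:=\frac{\log(M/A)}{\log A}\le\frac8{L^2}.
\]
\end{lemma}

\begin{proof}
Put $y_0=y$ and $y_{i+1}=(\log y_i)^2$, and let $d$ be the first index with $y_d\le e^L$. Then $d=O(\log^*y)$. For large $L_0$ the numbers $\log y_i$ at least halve at each step, so $\sum_{i<d}2/\log y_i\le4/L$. It is therefore enough to obtain
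\[
r\le4L^{-2}\prod_{i<d}(1-2/\log y_i)^{-1}
\]
with $O(L)+d$ operations. We use induction on $d$.

Let $d=0$. Extension and doubling give $[2^L(L+2),2^LL]$ in $2L$ operations. The logarithm $b$ of its trace lies in $[L/2,L]$, so it has $r\le4/L^2$. Its tensor power of order $\lfloor y/b\rfloor\le e^L$ has the same $r$, has a trace in the required range, and costs $O(L)$ more operations.

Let $d>0$, and take the form $[M',A']$ for $y_1$, with ratio $r'\le1$. Write $[M_j,A_j]=\Sym^j[M',A']$. The trace $A_j$ counts the monomials of degree $j$ in $A'$ variables of degree 1 and $(M'-A')/2$ variables of degree 2. Hence
\[
A_j\le A_{j+1}\le M'A_j,\qquad A_j\ge\binom{A'+j-1}j\ge(A'/j)^j,\qquad M_j/A_j\le(M'/A')^j.
\]
Take the largest $j$ with $\log A_j\le y$. Then $j\ge1$. Also $j\le y$, because $\log A'\ge\frac12(\log y)^2$ forces $\log A_{\lceil y\rceil}>y$. Since $y>e^L$,
\[
\log A_j\ge y-\log M'\ge y-2(\log y)^2\ge y-y/L.
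\]
Finally $r\le r'\log A'/(\log A'-\log y)\le r'/(1-2/\log y)$.
\end{proof}

\subsection{Short branches}

The two constructions are combined by division with remainder.

\begin{proposition}\label{prop:upper}
$\dep G_\C(k,n)=O\big(u+\min(\Phi,\sqrt\Phi+\log^*n)\big)$.
\end{proposition}

\begin{proof}
We may assume $\tau=n-2k\ge1$, and we need a form of trace $\tau$ and dimension at most $n$. Lemma \ref{lem:exact} and \eqref{eq:uw} give one in $O(u+\Phi)$ operations.

For the other bound put $L=\lceil L_0(u+\sqrt\Phi)\rceil$ and $z=L(1+w)$. Then
\[
w\ge10/L,\qquad \log n\le wL^2/25.
\]
If $\log\tau\le2z$, Lemma \ref{lem:exact} costs $O(L)$. Otherwise apply Lemma \ref{lem:rough} with $y=\log\tau-z$. Since $L+y/L\le z$, we obtain $[M,A]$ with
\[
z\le\log(\tau/A)\le2z,\qquad M\le e^{w/3}A.
\]
Write $\tau=AB+R$ with $0\le R<A$. Then $L\le B\le e^{2z}$, so $e^{w/3}B\ge B+2$. Lemma \ref{lem:exact} gives a form of trace $B$ and dimension at most $e^{w/3}B$ in $O(L)$ operations. Its tensor product with $[M,A]$ has trace $AB$ and dimension at most $e^{2w/3}\tau=e^{-w/3}n$.

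This leaves dimension at least $n/L$ for the remainder. If $R\ge1$, then $\log(n/(LR))\ge z-\log L\ge z/2$. So Lemma \ref{lem:exact} gives trace $R$ within that dimension in $O(1+(\log n)/z)=O(L)$ operations. The direct sum has trace $\tau$, and the total cost is $O(L+\log^*n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:lower} gives the lower bound, and Proposition \ref{prop:upper} gives the upper bound for $\F=\C$. For the other cases we use the following consequence of Lemma \ref{lem:steps}. Suppose that $\g'=\fsu(a,b)$ or $\fso(a,b)$ is a $\sigma$-stable subalgebra of $\g$, and that a faithful $\g_\C$-module restricts to a sum of boundedly many standard, dual and trivial $\g'$-modules. The endomorphisms of that module then have boundedly many summands, so $\dep\g\le\dep\g'+C$.

For $\F=\HH$, use $\fsu(k,n-k)\subset\fsp(k,n-k)$. For $\F=\R$ and $k=1$, the depth is at most the dimension $n-1$. For $\F=\R$ and $k\ge2$, use $\fsu(\lfloor k/2\rfloor,\lfloor(n-k)/2\rfloor)$. Its parameters satisfy $n'\le n$, $u'\le3u/2$ and $\rho'\le4\rho$. If $\rho\le1/16$, then $w'\ge w/2$. Otherwise $w\le32/u$, while $w'\ge4/(3u)$. In both cases $\Phi'\le C\Phi$, as required.

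Apart from finitely many algebras, those remaining are $\fsl_r(\F)$ and $\fso_r(\C)$, which contain $\fso(a,b)$, and $\fsp_{2r}(\R)$, $\fsp_{2r}(\C)$ and $\fso^*(2r)$, which contain $\fsu(a,b)$. Here we take $a=\lfloor r/2\rfloor$ and $b=\lceil r/2\rceil$. These subalgebras have $u\le3$ and $\Phi\le1$, hence bounded depth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
The lower bound is Proposition \ref{prop:lower}(i). Extensions, sums and diagonals take boundedly many steps over any $\F$, by Lemma \ref{lem:steps}. Write $n=sk+r$ with $0\le r<k$. The form of $G_\F(k,n)$ is the sum of $k-r$ copies of that of $G_\F(1,s)$ and $r$ copies of its extension. The argument of Lemma \ref{lem:program} thus reaches $G_\F(1,s)$ in $O(\log2k)$ steps. Boundedly many more reach $G_\R(1,s)$, which has dimension $s-1<n/k$.
\end{proof}

\appendix

\section{Proofs for characters}

Here we prove Proposition \ref{prop:char}. We may assume $F<\infty$. Since $D\ge\log2$, a bound $D\le CF$ implies all the assertions for the algebra concerned. If $\g$ is a complex algebra, then $\sigma$ exchanges the two simple ideals of $\g_\C$. So $V$ is a tensor square, $S$ is the flip up to sign, and $D=2F$. From now on $\g_\C$ is simple.

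Let $\mathfrak t$ be a Cartan subalgebra of $\h$. Its centraliser in $\g_\C$ is a Cartan subalgebra, with root system $\Delta$. Let $\Delta_0$ be the set of roots whose root spaces lie in $\h_\C$. Given a positive system, let $\lambda$ be the highest weight of $V$ and $\delta$ the half sum of the positive roots. Weyl's dimension formula reads
\[
D=\sum_{\alpha>0}y_\alpha,\qquad y_\alpha=\log\Big(1+\frac{\langle\lambda,\alpha\rangle}{\langle\delta,\alpha\rangle}\Big).
\]

\begin{lemma}\label{lem:weyl}
For some $\sigma$-stable positive system, $F\ge\frac12\sum_{\alpha>0,\ \alpha\notin\Delta_0}y_\alpha$.
\end{lemma}

\begin{proof}
For generic $X\in\mathfrak t$, the fixed points of $\sigma e^{\operatorname{ad}X}$ on the flag manifold are the $\sigma$-stable positive systems $P$. The fixed point formula of Atiyah and Bott \cite{AB}, applied to the Borel--Weil realisation of $V$, gives
\[
\tr(Se^X)=\sum_P\frac{\varepsilon_P\,e^{(\lambda_P+\delta_P)(X)}}{\prod_\beta2\sinh(\beta(X)/2)\,\prod_\gamma2\cosh(\gamma(X)/2)}.
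\]
Here $\beta$ and $\gamma$ run over the $P$-positive weights of $\mathfrak t$ on $\h_\C$ and $\m_\C$, and $\varepsilon_P=\pm1$ is the eigenvalue of $S$ on the highest weight line. The product over $\gamma$ is independent of $P$, and $\varepsilon_P$ is constant on orbits of the Weyl group of $\h$. Sum over each orbit and let $X\to0$, as in the proof of the dimension formula. We obtain
\[
\tr S=\sum_P\varepsilon_Pc_P\prod_\beta\frac{\langle\lambda_P+\delta_P,\beta\rangle}{\langle\delta_P,\beta\rangle},
\]
summed over orbit representatives, with $c_P>0$ independent of $V$. This is a form of the signature formula of \cite{KVX}. It also holds for the trivial module, so $\sum c_P=1$. Hence $|\tr S|$ is at most the product for some $P$.

The weights $\beta$ are the restrictions of the positive roots in $\Delta_0$ and of one root from each positive pair $\alpha\ne\sigma\alpha$. Since $\lambda$ and $\delta$ are fixed by $\sigma$, the corresponding factor is $e^{y_\alpha}=e^{y_{\sigma\alpha}}$. Taking logarithms and subtracting from $D$ gives the lemma.
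\end{proof}

The set $\Delta\setminus\Delta_0$ is nonempty; let $E$ be its span. If $\alpha\in\Delta_0$ is not orthogonal to a root $\alpha'\notin\Delta_0$, then one of $\alpha'\pm\alpha$ is a root outside $\Delta_0$, so $\alpha\in E$. Thus every root lies in $E$ or $E^\perp$, and $\Delta\subset E$ by irreducibility. For a fixed algebra, Lemma \ref{lem:weyl} therefore bounds $F$ below by a positive multiple of $\log(1+|\lambda|)$, hence of $D$. This disposes of any finite set of algebras.

We may now assume that $\g_\C$ is $\fsl_m$, $\fso_m$ or $\fsp_m$, acting on $W=\C^m$, and that $m$ exceeds a suitable absolute constant. The real forms that are not Grassmannian are $\fsl_m(\R)$, $\fsl_{m/2}(\HH)$, $\fsp_m(\R)$ and $\fso^*(m)$. For these we put $u=2$, $\rho=0$ and $w=\infty$. It then suffices to prove (a)--(c) in every case.

Fix the positive system of Lemma \ref{lem:weyl}. Let $\epsilon_1,\dots,\epsilon_m$ be the weights of $W$, with an orthonormal basis of weight vectors, and let $\mu_i=\langle\lambda,\epsilon_i\rangle$ in the usual coordinates. For $\fsl_m$ we shift the $\mu_i$ to be integers having $0$ as a median. In all cases at least half of the $\mu_i$ are $\ge0$ and at least half are $\le0$. For integers $s\ge1$ put
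\[
I_s^\pm=\{i:\pm\mu_i\ge s\},\qquad
I_s=\begin{cases}I_s^+\cup I_s^-&\text{for }\fsl_m,\\ I_s^+&\text{otherwise,}\end{cases}
\qquad h_s=|I_s|.
\]
We call the dominant weight $\sum_{i\in I_s}\operatorname{sgn}(\mu_i)\epsilon_i$ \emph{column $s$}. Then $\lambda$ is the sum of its columns and possibly the highest weight of a spin or half-spin module. Put $\chi=1$ if this last term is present, and $\chi=0$ otherwise.

\begin{lemma}\label{lem:cut}
Let $d_{ij}=\log(1+|\mu_i-\mu_j|/m)$ and $\Sigma=\sum_{i,j}d_{ij}$. Then $\Sigma\le CuF$, and
\begin{equation}\label{eq:crude}
\chi m+\sum_sh_s\frac m{m+s}\le CuF.
\end{equation}
\end{lemma}

\begin{proof}
We divide the indices into two sets $A$ and $B$.
\begin{enumerate}
\item For a Grassmannian algebra, $B$ indexes the weight vectors fixed by $S$. The others are negated by $S$, except that for $\fso(k,n-k)$ with $k$ and $n-k$ odd, two weight lines are exchanged.
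\item For $\fsp_m(\R)$ and $\fso^*(m)$, $\sigma$ is conjugation by a diagonal matrix with eigenvalues $\pm\sqrt{-1}$. Let $A$ and $B$ index its eigenspaces.
\item For $\fsl_m(\R)$ and $\fsl_{m/2}(\HH)$, we can number the weights so that $\sigma\epsilon_i=-\epsilon_{m+1-i}$. Take $A$ invariant under $i\mapsto m+1-i$, of size within 1 of $m/2$.
\end{enumerate}
In each case $|A||B|\ge m^2/(3u)$. Moreover $\epsilon_i-\epsilon_j\in\Delta\setminus\Delta_0$ for all $i\in A$ and $j\in B$, except for the pairs with $\epsilon_i=-\epsilon_j$ in $\fso^*(m)$.

Let $Q=\sum_{i\in A,\,j\in B}d_{ij}$. We average the triangle inequality, as in \cite[Lemma 3.2]{AGL}. Averaging $d_{ii'}\le d_{ij}+d_{i'j}$ over $j\in B$ bounds the sum over $A\times A$ by $2Q|A|/|B|$, and similarly for $B\times B$. Hence $\Sigma\le2m^2Q/(|A||B|)\le6uQ$. The exceptional pairs are disjoint, so averaging over all intermediate indices shows that they contribute at most $\Sigma/m$ to $Q$. As they occur only when $u=2$, this is at most $Q/2$.

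Each positive root arises, up to sign, from at most two pairs, and $\frac12\le\langle\delta,\alpha\rangle\le m$. So Lemma \ref{lem:weyl} gives $F\ge Q/8$, and $\Sigma\le CuF$.

For each $i$, at least $m/2$ indices $j$ have $|\mu_i-\mu_j|\ge|\mu_i|$. Therefore
\[
\Sigma\ge\frac m2\sum_i\log\Big(1+\frac{|\mu_i|}m\Big)\ge\frac12\sum_sh_s\frac m{m+s}.
\]
If $\chi=1$, then $|\mu_i|\ge\frac12$ for all but at most one $i$, and the first inequality gives $\Sigma\ge m/5$.
\end{proof}

Lemma \ref{lem:cut} loses a constant factor. The next estimate does not, provided the columns are short and few. Write $\log_+=\max(\log,0)$.

\begin{lemma}\label{lem:conc}
There is an absolute constant $K$ such that, with $t_s=\rho+K(\sqrt{h_s/m}+\sqrt{s/m})$,
\begin{equation}\label{eq:sharp}
F\ge\sum_sh_s\log_+(1/t_s).
\end{equation}
If $\sum_sh_s\ge2$, then also $e^{-F}\le\rho^2+3(1-\rho^2)h_1/m$.
\end{lemma}

\begin{proof}
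Let $g$ be Haar distributed on the simply connected compact group with Lie algebra $\h+\sqrt{-1}\,\m$. Put $x=g^{-1}\sigma(g)$, and let $v$ be a unit highest weight vector. Since $Sv=\pm v$, Schur's lemma gives
\[
\tr S/\dim V=\E\langle Sgv,gv\rangle=\pm\E\langle xv,v\rangle.
\]
The coefficient $\langle xv,v\rangle$ is multiplicative in the highest weight and has modulus at most 1. Regard $x$ as a unitary matrix on $W$. For column $s$, the modulus of the coefficient is that of the principal minor of $x$ on $I_s^+$, multiplied in the case of $\fsl_m$ by that of the minor on $I_s^-$. Let $R_{is}\le1$ be the norm of row $i$ of $x$ restricted to the positions in $I_s$. Hadamard's inequality gives
\begin{equation}\label{eq:had}
e^{-F}\le\E\prod_s\prod_{i\in I_s}R_{is}.
\end{equation}
From here on we may take $g$ in $SU(m)$, $SO(m)$ or $Sp(m/2)$.

We have $\sigma(g)=J\tilde gJ^{-1}$, where $\tilde g=\bar g$ for $\fsl_m(\R)$ and $\fsl_{m/2}(\HH)$, and $\tilde g=g$ otherwise. The unitary matrix $J$ equals $S$ in the Grassmannian cases. It is monomial, because $\sigma$ preserves the Cartan subalgebra. The matrix $xJ-\rho I=g^{-1}(J-\rho I)\tilde g$ has squared Hilbert--Schmidt norm $m(1-\rho^2)$. It runs over an orbit in an irreducible module of dimension at least $m^2/3$: the adjoint module, or the nontrivial summand of $\Sym^2W^*$ or $\Lambda^2W^*$. By Schur orthogonality each of its entries has mean zero and mean square modulus at most $3(1-\rho^2)/m$. Hence
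\begin{equation}\label{eq:second}
\E R_{is}^2\le\rho^2+3(1-\rho^2)h_s/m.
\end{equation}
Keeping two factors in \eqref{eq:had} and using Cauchy--Schwarz proves the second assertion.

For the first, restrict all sums and products to those $s$ with $t_s<1$, and put $Z=\sum_s\sum_{i\in I_s}R_{is}/t_s$. Since $R\le te^{R/t-1}$, it is enough by \eqref{eq:had} to show that $\log\E e^Z\le\sum_sh_s$. On our three groups, every real function $Z$ with Lipschitz constant $\ell$ in the Hilbert--Schmidt distance satisfies
\[
\log\E e^Z\le\E Z+C_0\ell^2/m,
\]
with $C_0$ absolute. This is the logarithmic Sobolev inequality combined with Herbst's argument \cite[Ch.~5]{Meckes}. The map $g\mapsto x$ is 2-Lipschitz, and $\sum_{s'\le s}1/t_{s'}\le2\sqrt{sm}/K$. So
\[
\ell^2\le4\sum_i\Big(\sum_{s:\,i\in I_s}\frac1{t_s}\Big)^2\le\frac{16}K\sum_s\frac{h_s\sqrt{sm}}{t_s}.
\]
Together with \eqref{eq:second} this gives
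\[
\log\E e^Z\le\sum_s\frac{h_s}{t_s}\Big(\rho+\sqrt{3h_s/m}+\frac{16C_0}K\sqrt{s/m}\Big),
\]
which is at most $\sum_sh_s$ if $K^2\ge\max(3,16C_0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:char}]
(a) If $\chi=1$ or $h_1>m/30$, then \eqref{eq:crude} and $u\le m$ give $F\ge1/C$. Assume neither holds. If $\sum h_s=1$, then $V$ is $W$ or $W^*$, and $1-e^{-F}=1-\rho=2/u$. Otherwise Lemma \ref{lem:conc} gives $1-e^{-F}\ge0.9(1-\rho^2)\ge\min(1-\rho,0.8)$.

(b) For $\alpha=\epsilon_i-\epsilon_j$ we have $y_\alpha\le d_{ij}+\log2m$. Hence $D\le\Sigma+m^3$, and Lemma \ref{lem:cut} applies.

(c) The quantity $D$ is subadditive in the highest weight, so we may bound the contributions of groups of columns separately. The spin term contributes at most $\chi m$. A group of columns forms a partition $\nu$, or for $\fsl_m$ a positive and a negative partition, which we treat separately. The module belonging to $\nu$ lies in a Schur module of $W$ or $W^*$. If $\nu'$ is the conjugate partition, its dimension is thus at most each of
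\begin{equation}\label{eq:dims}
m^{|\nu|},\qquad\prod_s\binom m{\nu'_s},\qquad\prod_i\binom{m+\nu_i}m,\qquad\binom{m^2+|\nu|}{|\nu|}^{1/2}.
\end{equation}
The last bound comes from the Cauchy decomposition of $\Sym^{|\nu|}(W\otimes W)$.

The third bound and \eqref{eq:crude} give
\[
D\le\chi m+\sum_sh_s\log(1+m/s)\le CuF\log m.
\]
This proves (c) if $u\ge\log m$, so assume $u<\log m$.

Let $\eta\in(0,\frac14)$ be an absolute constant, to be chosen at the end. The constants $C$ below do not depend on $\eta$, and $m$ is large in terms of $\eta$. Put
\[
\bar w=\min(w,\tfrac14\eta\log m),\qquad \Psi=\frac{\log m}{\bar w}=\max(w^{-1}\log m,\ 4/\eta),\qquad T=\lfloor m^{1-\eta}\rfloor.
\]
By \eqref{eq:uw}, $\bar w\ge1/\log m$ and $u\le2(1+\bar w)/\bar w$. The columns with $h_s>\max(s,T)$ form an initial segment $s\le s_0$, and we call them \emph{tall}. Put $T'=\max(T,s_0)\le m$. The nonempty columns with $s_0<s\le T$ are \emph{inner}, and those with $s>T'$ are \emph{far}.

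\emph{Inner columns.} Let $N$ be the sum of their heights. For each of them $h_s,s\le T$, so $t_s\le e^{-\bar w}(1+2Km^{-\eta/4})$. By \eqref{eq:sharp}, $F\ge N(\bar w-2Km^{-\eta/4})$. As $\bar w\ge1/\log m$, it follows that
\begin{equation}\label{eq:inner}
N\log m\le(\Psi+1)F.
\end{equation}
If all columns are inner and $\chi=0$, the first bound in \eqref{eq:dims} now proves (c).

Otherwise the left side of \eqref{eq:crude} is at least $T/2$, so $F\ge\sqrt m$. We then use a better bound for the inner columns. A partition with $|\nu|\ge m^{1/4}$ contributes at most $\frac12|\nu|\log(e(1+m^{7/4}))\le0.9|\nu|\log m$, by the last bound in \eqref{eq:dims}. A smaller one contributes at most $m^{1/4}\log m$. So the inner columns contribute at most $0.9N\log m+\sqrt m$, which by \eqref{eq:inner} is at most $(0.9\Psi+2)F$.

\emph{Tall and far columns.} Put
\[
\xi_s=\log\Big(1+\frac m{h_s+s}\Big),\qquad \Gamma=\sum_{s:\ h_s+s>T/2}h_s\xi_s.
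\]
A tall column contributes at most $\log\binom{2m}{h_s}\le Ch_s\xi_s$, because $s<h_s\le m$. The far columns occupy $H=h_{T'+1}\le T'+1$ rows. By the third bound in \eqref{eq:dims} they contribute at most
\[
\sum_{s\ge1}h'_s\log(1+m/s),\qquad h'_s=\min(h_s,H).
\]
The terms with $s\le T'$ total at most $3HT'\log(1+m/T')$. This is at most six times the sum of those with $T'/2<s\le T'$. For $s>T'/2$ we have $h'_s\le2s$, and so
\[
h'_s\log(1+m/s)\le3h'_s\log\Big(1+\frac m{h'_s+s}\Big)\le3h_s\xi_s,
\]
since $h\log(1+m/(h+s))$ increases with $h$. Thus the tall and far columns together contribute at most $C\Gamma$.

To bound $\Gamma$, observe that for every $s$,
\[
\min(\xi_s,1+\bar w)\le2\log_+(1/t_s)+C\frac m{m+s}.
\]
For $s\le m$ this follows from $t_s\le e^{-\bar w}+Ce^{-\xi_s/2}$, and for $s>m$ from $\xi_s\le m/s$. Multiply by $h_s$ and sum. By \eqref{eq:crude} and \eqref{eq:sharp},
\[
\sum_sh_s\min(\xi_s,1+\bar w)\le CuF\le C\frac{1+\bar w}{\bar w}F.
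\]
For the terms of $\Gamma$, both $\xi_s$ and $1+\bar w$ are at most $2\eta\log m$. So these terms satisfy $\xi_s\le\frac{2\eta\log m}{1+\bar w}\min(\xi_s,1+\bar w)$, and $\Gamma\le C\eta\Psi F$.

Finally $\chi m\le CuF$ by \eqref{eq:crude}. Adding the contributions gives
\[
D\le\big((0.9+C\eta)\Psi+Cu\big)F.
\]
Choose $\eta$ with $C\eta\le0.05$. Then $D\le\max(\Psi,20Cu)F$, which proves (c).
\end{proof}

\end{document}
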